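# Linear Ensemble Sampling with a Shorter Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling is hard to analyze because its random perturbations influence the data on which they are later updated. Hwang and Oh (2026) proved that, if the ensemble is redrawn whenever the Gram matrix doubles in some direction, then $O(d\log d+d\log\log T)$ members suffice for $\tilde O(d^{3/2}\sqrt T)$ regret in linear bandits. Their proof depends on a Brownian embedding, a time-uniform exceedance theorem, and a general regret theorem for randomized optimism. We give a short discrete-time proof that needs none of these. At any stopping time within an epoch, the normalized ensemble equals $\sqrt2\,G-BH$, where $G$ and $H$ are standard Gaussian matrices and $B$ is a contraction. The triangle inequality then controls every direction, and stopping at the first failure controls every round. The argument applies to the same algorithm with the same parameters, and shows that $O(d+\log\log T)$ members are already enough. It also recovers the $\tilde O(d\sqrt{T\log K})$ bound for $K$ arms.

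## 1 Introduction

A randomized linear bandit algorithm explores by acting on a perturbed estimate of the unknown parameter. Thompson sampling draws a new perturbation in every round [2, 3]. *Ensemble sampling* (ES) stores $m$ perturbed estimates, updates them incrementally, and follows a randomly chosen one [15]. The stored perturbations determine which arms are played, and those arms determine how the perturbations grow. The ensemble is therefore neither Gaussian nor independent in general.

Hwang and Oh [10] introduced ES with epoch refreshes and proved that it attains $\tilde O(d^{3/2}\sqrt T)$ regret with a small ensemble. Their proof has four stages:

1. The ensemble, projected on one direction, is embedded in independent Brownian motions, using a theorem of [11] based on the Dambis–Dubins–Schwarz and Knight theorems.
2. A second theorem of [11] keeps a constant fraction of these motions above a curved boundary.
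3. A uniform norm bound, a Lipschitz estimate and a net extend this to all directions. The radius of the net depends on $m$, which leaves an implicit inequality to solve.
4. The regret theorem of [12] turns the resulting probability of optimism into a regret bound.

Most of this effort goes into following an adaptive process through time. *Can the guarantee be deduced from a statement about one ordinary Gaussian matrix?*

**Table 1.** Ensemble sizes sufficient for $\tilde O(d^{3/2}\sqrt T)$ regret on bounded arm sets, at a fixed confidence level.

| Paper | Algorithm | Ensemble size | Treatment of adaptivity |
|---|---|---|---|
| Janz et al. [11] | ES | $d\log T$ | Brownian embedding |
| Hwang and Oh [10] | ES with refresh | $d\log d+d\log\log T$ | Brownian embedding |
| **This work** (Theorem 1) | ES with refresh | $d+\log\log T$ | Adding one Gaussian matrix |

We show that it can. Our contributions are the following.

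- We write the stopped ensemble as a difference of two Gaussian terms (Lemma 1). We then measure exploration by the *average positive part* of the perturbations. Unlike an exceedance count, this quantity is subadditive, so it can be bounded term by term. This replaces stages 1–3.
- We bound the regret of a round directly by these averages (Lemma 4), which replaces stage 4.
- We obtain the main theorem of [10] under a weaker condition on $m$ (Theorem 1). A short addition gives their finite-arm theorem (Theorem 2).

The only results used without proof are the four standard facts in Appendix C.

### 1.1 Related Work

**Ensemble sampling.** ES is due to Lu and Van Roy [15]. Janz, Litvak and Szepesvári [12] proved $\tilde O(d^{5/2}\sqrt T)$ regret for a symmetrized version with $O(d\log T)$ members. Lee and Oh [14] reached $\tilde O(d^{3/2}\sqrt T)$ with an ensemble that grows linearly in the number of arms. Janz, Akhavan and Szepesvári [11] obtained that rate with $O(d\log T)$ members, and showed that ES can have linear regret when $m\le d/2$. The closest work is [10], from which we take the algorithm, the bound on the number of epochs, and the idea of using short epochs for finite arm sets.

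**Gaussian completion.** Adding an independent Gaussian to make up a martingale's missing covariance is a known device. Lemma 1 is a discrete-time matrix version of an observation of Maurey, recorded by Eldan and Lehec [6, Proposition 9], who use it for upper bounds on convex functionals. It also appears in martingale central limit theorems [4]. Here it gives a *lower* bound as well, because the added term carries at most half of the total covariance. Lemma 2 is the classical concentration-and-net argument for almost spherical sections [7].

**Optimism in expectation.** Hamidi and Bayati [8] and Kitamura, Liu and Szepesvári [13] analyze randomized algorithms through expected optimism, and Lemma 4 is in the same spirit. Our summation over rounds is standard and takes essentially the form used in [13].

## 2 Preliminaries

**Notation.** We write $a_+=\max\{a,0\}$, $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. A *standard Gaussian matrix* is a $d\times m$ matrix with independent $\mathcal N(0,1)$ entries. The columns of $G,H,Z$ are $g^j,h^j,z^j$. The letter $C$ denotes an absolute constant that may change between occurrences.

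**Problem setup.** In round $t\in[T]$ the learner is shown a nonempty compact set $\mathcal X_t\subset\mathbb R^d$, which may depend on the past. It plays $x_t\in\mathcal X_t$ and receives $y_t=\langle x_t,\theta^*\rangle+\eta_t$. Given the earlier observations, $\mathcal X_t$ and $x_t$, the noise satisfies $\mathbb E[e^{s\eta_t}\mid\cdot\,]\le e^{s^2/2}$ for all $s\in\mathbb R$. With $x_t^*$ a maximizer of $\langle x,\theta^*\rangle$ over $\mathcal X_t$, define
$$
r_t=\langle x_t^*-x_t,\theta^*\rangle,\qquad \mathrm{Regret}_T=\sum_{t=1}^T r_t .
$$
Each random draw of the learner is independent of everything that precedes it.

## 3 Main Results

### 3.1 Algorithm

**Algorithm 1** (LinES-ER [10]). The inputs are $m,\lambda,\gamma,\alpha$ and $(\beta_t)_{t\ge0}$. Start from $V_0=\lambda I$, $\hat\theta_0=0$, $\tau=0$, and $s_0^j=V_0^{1/2}\zeta^j$ with $\zeta^j\sim\mathcal N(0,I)$ for $j\in[m]$. In round $t=1,\dots,T$:

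1. If $V_{t-1}\not\preceq(1+\alpha)V_\tau$, set $\tau\leftarrow t-1$ and overwrite each $s_{t-1}^j$ by $V_\tau^{1/2}\zeta^j$ with a new $\zeta^j\sim\mathcal N(0,I)$.
2. After seeing $\mathcal X_t$, draw $J_t$ uniformly from $[m]$ and play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle$, where
$$\theta_t=\hat\theta_{t-1}+\gamma\beta_{t-1}V_{t-1}^{-1}s_{t-1}^{J_t}.$$
3. After seeing $y_t$, draw $\xi_t\sim\mathcal N(0,I_m)$ and set
$$V_t=V_{t-1}+x_tx_t^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i\le t}x_iy_i,\qquad s_t^j=s_{t-1}^j+\xi_t^jx_t .$$

In [10] the factor $\gamma\beta_0$ is omitted in round 1. Since $\hat\theta_0=0$, this does not change the maximizers.

For a *time* $t\in\{0,\dots,T-1\}$, the symbol $s_t^j$ always means the vector used in round $t+1$, after any overwriting. An *epoch* is a maximal interval of times $\{\tau,\dots,\rho\}$ that share the same $\tau$. Within it,
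$$
V_\tau\preceq V_t\preceq(1+\alpha)V_\tau. \tag{1}
$$

### 3.2 Regret Bound for Arbitrary Bounded Arm Sets

**Assumption 1 (Boundedness).** Every arm has norm at most $1$, and $\|\theta^*\|\le S$.

Set $D=d\log\big(1+\frac{T}{\lambda d}\big)$ and $\bar R_\alpha=1+\lfloor D/\log(1+\alpha)\rfloor$.

**Theorem 1 (Regret of LinES-ER).** *Let Assumption 1 hold and let $\delta\in(0,1/4)$. Run Algorithm 1 with $\lambda\ge1$, $\gamma=40$, $\alpha\in(0,1]$,*
$$
\beta_t=\sqrt{d\log\Big(1+\frac t{d\lambda}\Big)+2\log\frac1\delta}+\sqrt\lambda\,S,
\qquad
m\ge 4\cdot10^4\Big(d+\log\frac{\bar R_\alpha}\delta\Big). \tag{2}
$$
*With probability at least $1-4\delta$,*
$$
\mathrm{Regret}_T\le C\beta_T\sqrt{dT\Big(D+\frac1\lambda\log\frac1\delta\Big)}=\tilde O\big(d^{3/2}\sqrt T\big).
$$

**Remark 1 (Ensemble size).** For $\alpha=1$, condition (2) asks for $O(d+\log\log T+\log(1/\delta))$ members. The gain over [10] is in the order of growth. Our numerical constant is not optimized, and their explicit threshold is smaller at practical problem sizes.

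**Discussion of Theorem 1.** Theorem 1 of [10] takes $\lambda\ge80$, $\alpha=1$, the same $\gamma$ and $\beta_t$, and
$$
m\ge C\Big(d\log\Big(d+\log\frac{\bar R_\alpha}\delta\Big)+\log\frac{\bar R_\alpha}\delta\Big). \tag{3}
$$
The logarithm multiplying $d$ is at least $\log(1+\log4)>1/2$, so (3) with $C=8\cdot10^4$ implies (2). Their theorem is thus a special case of ours. No logarithmic factor is lost: our bound is at most a constant multiple of the explicit bound in their proof, and it does not grow with $m$.

### 3.3 Regret Analysis

We state the steps here and prove the lemmas in Appendix A. The parameters are those of Theorem 1 throughout.

#### 3.3.1 Counting the Epochs

If $\tau<\tau'$ are consecutive epoch starts, then all eigenvalues of $V_\tau^{-1/2}V_{\tau'}V_\tau^{-1/2}$ are at least $1$ and one exceeds $1+\alpha$. Hence $\det V_{\tau'}>(1+\alpha)\det V_\tau$. Since $\log(\det V_T/\det V_0)\le D$ by Fact 1, there are at most $\bar R_\alpha$ epochs. We measure failure probabilities in units of $\varepsilon=e^{-m/20000}$. By (2),
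$$
\bar R_\alpha\,\varepsilon\le e^{-2}\delta\le\delta/6. \tag{4}
$$

#### 3.3.2 Gaussian Decomposition Inside One Epoch

Fix $k\le\bar R_\alpha$. On the event that a $k$-th epoch occurs, condition on everything before its opening draws $\zeta^j$. Then $\tau$ and $V_\tau$ are constants. For $\tau\le t\le\rho$, let
$$
Z_t=V_\tau^{-1/2}\,[s_t^1,\dots,s_t^m],\qquad A_t=V_\tau^{-1/2}V_tV_\tau^{-1/2}.
$$
The matrix $Z_\tau$ is standard Gaussian, $A_\tau=I$, and $I\preceq A_t\preceq2I$ by (1).

Let $\mathcal F_t$ be the full history up to and including the choice of $x_{t+1}$. It determines the $s_t^j$ and $V_{t+1}$, and it is independent of $\xi_{t+1}$. In particular, the last time $\rho$ of the epoch is an $(\mathcal F_t)$-stopping time.

**Lemma 1 (Gaussian decomposition).** *Let $\sigma$ be a stopping time with $\tau\le\sigma\le\rho$, and put $B=(2I-A_\sigma)^{1/2}$, so that $\|B\|_{\rm op}\le1$. Let $H$ be a standard Gaussian matrix independent of the whole interaction. Then there is a standard Gaussian matrix $G$ such that*
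$$
Z_\sigma=\sqrt2\,G-BH .
$$

The matrices $G$ and $H$ are dependent. This is harmless, because we combine them only through a union bound.

#### 3.3.3 Average Positive Parts Across Epochs

For a $d\times m$ matrix $G$, define
$$
F_G(v)=\frac1m\sum_{j=1}^m\langle v,g^j\rangle_+ .
$$
This function is subadditive and positively homogeneous in each of $v$ and $G$. Call $G$ *regular* if
$$
0.37\|v\|\le F_G(v)\le0.43\|v\|\quad\text{for all }v\in\mathbb R^d,\qquad\text{and}\qquad\|G\|_F\le2\sqrt{dm}.
$$

**Lemma 2 (One Gaussian matrix).** *A standard Gaussian matrix is regular with probability at least $1-2\varepsilon$.*

If both matrices in Lemma 1 are regular, the second term cannot cancel the first in any direction, because $0.37\sqrt2>0.43$. This observation gives the central estimate.

**Lemma 3 (Uniform control of the ensemble).** *With probability at least $1-2\delta/3$, for all times $0\le t<T$ and all $u\in\mathbb R^d$,*
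$$
\frac1{20}\|u\|_{V_t}\le\frac1m\sum_{j=1}^m\langle u,s_t^j\rangle_+\le\frac65\|u\|_{V_t},
\qquad
\frac1m\sum_{j=1}^m\|s_t^j\|_{V_t^{-1}}^2\le25d. \tag{5}
$$

#### 3.3.4 Regret of a Single Round

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $J_t$, including $\mathcal X_t$ and the ensemble.

**Lemma 4 (One round).** *If (5) holds at time $t-1$ and $\|\hat\theta_{t-1}-\theta^*\|_{V_{t-1}}\le\beta_{t-1}$, then*
$$
\mathbb E_t\,r_t\le50\,\mathbb E_t|\langle x_t,\theta_t-\theta^*\rangle| .
$$

The right-hand side is the prediction error at the arm actually played. Summing it with the elliptical potential lemma proves Theorem 1.

### 3.4 Regret Bound for Finite Arm Sets

With finitely many arms, the prediction error needs to be controlled only along those arms. Lemma 1 supplies this control too, as shown in Appendix B.

**Theorem 2 (Finite arm sets).** *In the setting of Theorem 1, suppose that the arm sets are fixed before play begins and that each has $K\ge2$ elements. With probability at least $1-4\delta$,*
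$$
\mathrm{Regret}_T\le C\beta_T\sqrt{\big(\log(4KT)+\alpha^2d\big)\,T\Big(D+\frac1\lambda\log\frac1\delta\Big)} .
$$

Theorem 2 of [10] takes $\alpha=\min\{1,\sqrt{\Lambda_0/d}\}$ for a quantity $1\le\Lambda_0=\tilde O(\log K)$. It chooses $m$ by (3), with $\bar R_{1/\sqrt d}\ge\bar R_\alpha$ in place of $\bar R_\alpha$. These choices satisfy (2) and $\alpha^2d\le\Lambda_0$, so we recover their bound $\tilde O(d\sqrt{T\log K})$.

## 4 Conclusion

Inside an epoch, the adaptivity of ensemble sampling can be removed by adding one independent Gaussian matrix. This gives short proofs of both regret bounds of [10] and lowers the sufficient ensemble size to $O(d+\log\log T+\log(1/\delta))$. The argument uses Gaussian perturbations, and it uses the refresh rule through (1). We do not address whether ES without refreshes works with an ensemble of this size.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

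[2] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

[3] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[4] A. Belloni and R. I. Oliveira. A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint, 2018.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. arXiv:1306.3696, 2013.

[7] T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica* 139, 1977.

[8] N. Hamidi and M. Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

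[10] T. Hwang and M.-h. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.

[11] D. Janz, A. Akhavan and C. Szepesvári. Sharp analysis of linear ensemble sampling. *COLT*, 2026. arXiv:2602.08026.

[12] D. Janz, A. Litvak and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*, 2024.

[13] T. Kitamura, S. Liu and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

[14] H. Lee and M.-h. Oh. Improved regret of linear ensemble sampling. *NeurIPS*, 2024.

[15] X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Regret Analysis for Arbitrary Bounded Arm Sets

### A.1 Proof of Lemma 1

Fix $U\in\mathbb R^{d\times m}$ and let
$$
M_t=\exp\Big(\operatorname{tr}(U^\top Z_t)-\tfrac12\operatorname{tr}(U^\top A_tU)\Big).
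$$
Since $Z_\tau$ is standard Gaussian and $A_\tau=I$, we have $\mathbb EM_\tau=1$. For $t>\tau$, on the event $\{t\le\sigma\}\in\mathcal F_{t-1}$ no refresh intervenes, so
$$
M_t=M_{t-1}\exp\Big(\langle q_t,\xi_t\rangle-\tfrac12\|q_t\|^2\Big),\qquad q_t=U^\top V_\tau^{-1/2}x_t .
$$
Here $q_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is independent of $\mathcal F_{t-1}$. Thus $M_{t\wedge\sigma}$ is a martingale, and $\mathbb EM_\sigma=1$ because $\sigma<T$. Integrating over $H$ first,
$$
\mathbb E\exp\operatorname{tr}\big(U^\top(Z_\sigma+BH)\big)
=\mathbb E\exp\Big(\operatorname{tr}(U^\top Z_\sigma)+\tfrac12\operatorname{tr}\big(U^\top(2I-A_\sigma)U\big)\Big)
=e^{\|U\|_F^2}\,\mathbb EM_\sigma=e^{\|U\|_F^2}.
$$
This is the moment generating function of a matrix with independent $\mathcal N(0,2)$ entries. Hence $G=(Z_\sigma+BH)/\sqrt2$ is standard Gaussian. ∎

### A.2 Proof of Lemma 2

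For a unit vector $v$, the variable $F_G(v)$ has mean $1/\sqrt{2\pi}=0.3989\ldots$ and is an $m^{-1/2}$-Lipschitz function of $G$ in the Frobenius norm. By Fact 2, it is within $0.02$ of its mean except with probability $2e^{-m/5000}$.

Take a $0.01$-net of the unit sphere with at most $201^d$ points (Fact 3). Since $d\le m/40000$, we have $0.378\le F_G\le0.42$ on the whole net except with probability
$$
2\cdot201^d\,e^{-m/5000}\le e^{6d-m/5000}\le\varepsilon .
$$
Let $\mu$ be the maximum of $F_G$ on the sphere. Subadditivity gives $|F_G(v)-F_G(v')|\le\mu\|v-v'\|$. When the bounds on the net hold, it follows that $\mu\le0.42+0.01\mu$, so $\mu\le0.43$. It also follows that $F_G\ge0.378-0.01\mu\ge0.37$ on the sphere.

Finally, $\|G\|_F$ is $1$-Lipschitz with mean at most $\sqrt{dm}$. By Fact 2 it exceeds $2\sqrt{dm}$ with probability at most $e^{-dm/2}\le\varepsilon$. ∎

### A.3 Proof of Lemma 3

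Fix an epoch and condition as in Section 3.3.2. Let $\sigma$ be the first time in the epoch at which (5) fails for some $u$, or $\sigma=\rho$ if there is none. This is a stopping time, so Lemma 1 gives $Z_\sigma=\sqrt2\,G-BH$. By Lemma 2, both $G$ and $H$ are regular except with probability $4\varepsilon$. Suppose that they are.

Given $u$, put $v=V_\tau^{1/2}u$. The average of positive parts in (5) at time $\sigma$ equals $F_{Z_\sigma}(v)$, and $\|v\|\le\|u\|_{V_\sigma}\le\sqrt2\|v\|$ by (1). Since $B$ is symmetric with $\|B\|_{\rm op}\le1$, subadditivity gives
$$
\begin{aligned}
F_{Z_\sigma}(v)&\ge\sqrt2F_G(v)-F_H(Bv)\ge(0.37\sqrt2-0.43)\|v\|\ge0.09\|v\|\ge\tfrac1{20}\|u\|_{V_\sigma},\\
F_{Z_\sigma}(v)&\le\sqrt2F_G(v)+F_H(-Bv)\le0.43(\sqrt2+1)\|v\|\le\tfrac65\|u\|_{V_\sigma}.
\end{aligned}
$$
Moreover, since $V_\sigma^{-1}\preceq V_\tau^{-1}$,
$$
\sum_{j=1}^m\|s_\sigma^j\|^2_{V_\sigma^{-1}}\le\|Z_\sigma\|_F^2\le\big(\sqrt2\|G\|_F+\|H\|_F\big)^2\le25dm .
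$$
So (5) holds at time $\sigma$. By the definition of $\sigma$, it holds throughout the epoch. A union bound over the epochs and (4) bound the total failure probability by $4\bar R_\alpha\varepsilon\le2\delta/3$. ∎

### A.4 Proof of Lemma 4

Let
$$
a=|\langle x_t,\theta_t-\theta^*\rangle|,\qquad b=\beta_{t-1}\|x_t^*\|_{V_{t-1}^{-1}},\qquad c=\langle x_t^*,\theta_t-\theta^*\rangle .
$$
Because $\langle x_t-x_t^*,\theta_t\rangle\ge0$, we have $0\le r_t\le a-c$. In particular, $c_+\le a$.

Put $u=V_{t-1}^{-1}x_t^*$, so that $b=\beta_{t-1}\|u\|_{V_{t-1}}$. Both $u$ and $b$ are determined before $J_t$ is drawn, and
$$
\big|c-40\beta_{t-1}\langle u,s_{t-1}^{J_t}\rangle\big|=|\langle x_t^*,\hat\theta_{t-1}-\theta^*\rangle|\le b .
$$
As $J_t$ is uniform, the lower bound in (5) at $u$ and the upper bound at $-u$ give
$$
\mathbb E_t\,c_+\ge2b-b=b,\qquad \mathbb E_t(-c)\le48b+b=49b .
$$
Therefore $b\le\mathbb E_ta$, and $\mathbb E_tr_t\le\mathbb E_ta+49b\le50\,\mathbb E_ta$. ∎

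### A.5 Proof of Theorem 1

Write $w_t=\|x_t\|_{V_{t-1}^{-1}}$.

**Step 1: Conditional regret.** With probability at least $1-2\delta$, both (5) and the confidence bound of Fact 1 hold at all times. On this event, Minkowski's inequality and the second part of (5) give
$$
\big(\mathbb E_t\|\theta_t-\theta^*\|^2_{V_{t-1}}\big)^{1/2}\le\beta_T(1+200\sqrt d).
$$
By Lemma 4 and Cauchy–Schwarz, for every $t\in[T]$,
$$
\mathbb E_tr_t\le C\beta_T\sqrt{\kappa\,\mathbb E_tw_t^2},\qquad\text{where }\kappa=d. \tag{6}
$$

**Step 2: Summation.** We have $\lambda w_t^2\in[0,1]$, and $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\mathbb E_te^{-\lambda w_t^2}\le\exp(-\frac\lambda2\mathbb E_tw_t^2)$, and so $\exp\big(\lambda\sum_t(\frac12\mathbb E_tw_t^2-w_t^2)\big)$ has mean at most $1$. By Markov's inequality and Fact 1, with probability at least $1-\delta$,
$$
\sum_{t=1}^T\mathbb E_tw_t^2\le2\sum_{t=1}^Tw_t^2+\frac2\lambda\log\frac1\delta\le4D+\frac2\lambda\log\frac1\delta .
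$$
Also $0\le r_t\le2S\le2\beta_T/\sqrt\lambda$. By Fact 4, with probability at least $1-\delta$,
$$
\mathrm{Regret}_T\le\sum_{t=1}^T\mathbb E_tr_t+\beta_T\sqrt{\frac{2T}\lambda\log\frac1\delta}.
$$
Insert (6), apply Cauchy–Schwarz to the sum over $t$, and use $\kappa\ge1$. With probability at least $1-4\delta$,
$$
\mathrm{Regret}_T\le C\beta_T\sqrt{\kappa T\Big(D+\frac1\lambda\log\frac1\delta\Big)} .
$$
With $\kappa=d$ this is the stated bound. It is $\tilde O(d^{3/2}\sqrt T)$ because $\beta_T=\tilde O(\sqrt d)$ and $D=\tilde O(d)$. ∎

## Appendix B. Regret Analysis for Finite Arm Sets

### B.1 Proof of Theorem 2

Let $L=\log(4KT)$. By Step 2 above, it suffices to prove that, with probability at least $1-2\delta$, inequality (6) holds for all $t$ with $\kappa=L+\alpha^2d$.

**Step 1: Control along the arms.** Fix an epoch and condition as in Section 3.3.2, counting all the arm sets as part of the initial history. The seminorms
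$$
N(z)=\max_{0\ne x\in\mathcal X_1\cup\dots\cup\mathcal X_T}\frac{|\langle V_\tau^{-1/2}x,z\rangle|}{\|V_\tau^{-1/2}x\|},
\qquad
Q(Z)=\Big(\frac1m\sum_{j=1}^mN(z^j)^2\Big)^{1/2}
$$
are then deterministic. Let $H$ be standard Gaussian and let $B$ be any fixed matrix with $\|B\|_{\rm op}\le1$. Then $N(Bh^j)$ is the largest absolute value among at most $KT$ centered Gaussians of variance at most $1$, so $\mathbb E e^{N(Bh^j)^2/4}\le\sqrt2KT$. Independence of the columns and Markov's inequality give
$$
\mathbb P\big(Q(BH)>2\sqrt L\big)\le(\sqrt2KT)^me^{-mL}=(\sqrt2/4)^m\le\varepsilon. \tag{7}
$$

Let $\sigma$ be the first time in the epoch with $Q(Z_\sigma)>5\sqrt L$, or $\rho$ if there is none, and apply Lemma 1. Inequality (7) applies to $G$, and it applies to $BH$ after conditioning on $B$. So, except with probability $2\varepsilon$,
$$
Q(Z_\sigma)\le\sqrt2\,Q(G)+Q(BH)\le5\sqrt L .
$$
By the definition of $\sigma$ and (4), with probability at least $1-\delta/3$ we have $Q(Z_t)\le5\sqrt L$ at all times of all epochs.

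**Step 2: Conditional regret.** Intersect this event with those of Lemma 3 and Fact 1. The total failure probability is at most $2\delta$. Consider round $t$ and the epoch containing time $t-1$. Put $v=V_\tau^{-1/2}x_t$ and $z=z_{t-1}^{J_t}$. By (1), $\|v\|\le\sqrt2\,w_t$ and $\|I-A_{t-1}^{-1}\|_{\rm op}\le\alpha$. Hence
$$
|\langle x_t,V_{t-1}^{-1}s_{t-1}^{J_t}\rangle|=|\langle v,A_{t-1}^{-1}z\rangle|\le\sqrt2\,w_t\big(N(z)+\alpha\|z\|\big),
$$
and so
$$
|\langle x_t,\theta_t-\theta^*\rangle|\le\beta_Tw_t\Big(1+40\sqrt2\big(N(z)+\alpha\|z\|\big)\Big).
$$
Step 1 gives $\mathbb E_tN(z)^2\le25L$, while (1) and (5) give $\mathbb E_t\|z\|^2\le50d$. Lemma 4 and Cauchy–Schwarz now yield (6) with $\kappa=L+\alpha^2d$. ∎

## Appendix C. Auxiliary Results

**Fact 1 (Confidence ellipsoid and elliptical potential; [1, Theorem 2, Lemmas 10 and 11]).** Let Assumption 1 hold, let $\lambda\ge1$, and take $\beta_t$ as in (2). With probability at least $1-\delta$, $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$ for all $t\ge0$. Moreover, on every trajectory,
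$$
\frac12\sum_{t=1}^T\|x_t\|_{V_{t-1}^{-1}}^2\le\log\frac{\det V_T}{\det V_0}\le D .
$$

**Fact 2 (Gaussian concentration; [5, Theorem 5.6]).** If $g\sim\mathcal N(0,I_n)$ and $f:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz, then $\mathbb P(f(g)-\mathbb Ef(g)\ge z)\le e^{-z^2/(2\ell^2)}$ for all $z>0$.

**Fact 3 (Nets; [16, Corollary 4.2.13]).** For $\eta>0$, the unit sphere of $\mathbb R^d$ contains an $\eta$-net with at most $(1+2/\eta)^d$ points.

**Fact 4 (Azuma–Hoeffding inequality; [9]).** If $Y_1,\dots,Y_T\in[0,b]$ are adapted to a filtration $(\mathcal G_t)$, then with probability at least $1-\delta$,
$$
\sum_{t=1}^T\big(Y_t-\mathbb E[Y_t\mid\mathcal G_{t-1}]\big)\le b\sqrt{\tfrac T2\log\tfrac1\delta}.
$$
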